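# Efficient estimation of the shape functions by inverse spacings under an exact bias condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The right shape function of a density $f$ is $R(u)=\int\{x-F^{-1}(u)\}^+f^2(x)\,dx$. Weak limits for its estimation have so far been stated for bounded, twice differentiable densities with finite variance. This paper studies an estimator built from inverse $k$-spacings, with $k\to\infty$ and $k=o(\sqrt n)$. Assuming only $\int(1+x^2)f^3<\infty$, its error is expanded, for all $u$ at once, into a linear term, a multiple of the quantile process and an explicit bias. At a quantile where $F$ has a positive derivative, the estimator has the efficient normal limit if and only if this bias is $o(n^{-1/2})$. Uniform and weighted $L^2$ versions hold under further conditions on the quantile function. With $k=\lceil\log n\rceil$ the bias is negligible under the earlier hypotheses, and for every bounded unimodal density, whatever its tails. Among positive densities on $[0,1]$ with modulus of continuity $o(h^{1/4})$, each one admits a suitable $k$, but no estimator has the efficient limit at all of them.

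**Keywords** Shape functions · Spacings · Asymptotic efficiency · Weak convergence

## 1 Introduction

The shape functions of Arriaza et al. (2019) describe a distribution up to location and scale. Let $X$ have density $f$, distribution function $F$ and quantile function $Q=F^{-1}$, and write $x_u=Q(u)$. The right shape function of $X$ is

$$R(u)=\Psi(x_u),\quad u\in(0,1),\qquad\text{where }\ \Psi(t)=\int(x-t)^+f^2(x)\,dx .$$

The left shape function of $X$ at $u$ equals the right shape function of $-X$ at $1-u$, so only $R$ needs to be considered.

Jiménez-Gamero and Pardo-Fernández (2023), hereafter JP, estimate $R$ by plugging in a kernel density estimator. Their main results are an asymptotically linear representation at a fixed $u$ (their Theorem 6) and in a weighted $L^2$ space (their Theorem 7 and Corollary 2). They assume that $f$ is bounded and twice continuously differentiable on its support, and that $X$, $f'(X)$, $f''(X)$ and $Xf''(X)$ are square integrable. The objective here is to replace these hypotheses, for a different estimator, with a necessary and sufficient condition.

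Let $X_1,\dots,X_n$ be a random sample from $X$, with order statistics $X_{1:n}<\dots<X_{n:n}$ and empirical quantile function $Q_n(u)=X_{\lceil nu\rceil:n}$. For an integer $2\le k<n$, define

$$\Psi_n(t)=\frac{k-1}{n(n-1)}\sum_{i=1}^{n-k}\frac{(X_{i:n}-t)^+}{X_{i+k:n}-X_{i:n}},\qquad \hat R_n(u)=\Psi_n(Q_n(u)). \tag{1}$$

This estimator is explicit, it is location-scale invariant, and it needs no estimator of scale.

Sums of inverse spacings go back to Grenander (1965), and Hall (1982) proved their asymptotic normality for fixed $k$; see also Baryshnikov et al. (2009). The closest efficiency results concern scalar integral functionals. Bickel and Ritov (1988) found the smoothness threshold $1/4$ for $\int f^2$, and Laurent (1996) and Giné and Nickl (2008) gave simple efficient estimators above it for bounded densities. Berrett and Samworth (2023) treat nearest neighbour estimators for bounded densities under moment and local smoothness conditions. Mukherjee and Sen (2019) treat bounded nonincreasing densities under a tail condition.

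The expansion obtained here needs no smoothness, no bound on $f$ and no moment of $X$. It rests on an explicit formula for the bias and a bound for the effect of adding one observation to (1). Two of the tools are borrowed from work on nearest neighbour statistics: the Efron–Stein inequality (see Biau and Devroye 2015) and the Hardy–Littlewood maximal inequality (Jiao et al. 2018). The lower bound combines a category argument with the random perturbations of Bickel and Ritov (1988) and Birgé and Massart (1995).

Section 2 studies the bias. Section 3 gives the weak limits and shows that smoothness $1/4$ is critical. Examples are in Sect. 4, conclusions in Sect. 5 and proofs in Sect. 6.

Throughout, limits are taken as $n\to\infty$ or $\varepsilon,h\downarrow0$. The interval $(\underline x,\overline x)=\{x:0<F(x)<1\}$ is called the support. We write

$$W(x)=1+|x|,\qquad g(u)=f(x_u),\qquad G(u)=W(x_u)g(u),\qquad \mu(u)=\int_u^1g(v)\,dv,$$

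and $\omega(h)=\sup_{|y|\le h}\|f(\cdot+y)-f\|_{L^2(\mathbb R)}$. The following assumptions will be used.

**Assumption 1** $\int(1+x^2)f^3(x)\,dx<\infty$; equivalently, $G\in L^2(0,1)$.

**Assumption 2** $k=k_n\to\infty$ and $k^2/n\to0$.

By the Cauchy–Schwarz inequality, Assumption 1 gives $\int Wf^2<\infty$, so $R$ is finite.

## 2 Bias

Put $Q(v)=-\infty$ for $v\le0$ and $Q(v)=\infty$ for $v\ge1$. For $0<\varepsilon<1$, the *windows* $I(v,\varepsilon)=(Q(v),Q(v+\varepsilon))$, $-\varepsilon<v<1$, have probability at most $\varepsilon$. For a weight $\varphi\ge0$, let

$$e_\varphi(I)=\inf_{c\in\mathbb R}\int_I\varphi\,(f-c)^2,\qquad \beta(\varepsilon;\varphi)=\frac1\varepsilon\int_{-\varepsilon}^1e_\varphi\{I(v,\varepsilon)\}\,dv. \tag{2}$$

Thus $\beta(\varepsilon;\varphi)$ is the squared error made in approximating $f$ by constants on intervals of probability $\varepsilon$. Write $\beta_t(\varepsilon)$ when $\varphi(x)=(x-t)^+$ and $\beta(\varepsilon)$ when $\varphi=W$. Finally, let

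$$B_n(t)=\mathbb E\,\beta_t(\xi_n)\ge0,\qquad \xi_n\sim\mathrm{Beta}(k-1,n-k).$$

**Theorem 1** *Suppose that Assumption 1 holds and $2\le k<n$. Then*

$$\sup_{t\in\mathbb R}|\mathbb E\Psi_n(t)-\Psi(t)+B_n(t)|\le4k/n .$$

The next proposition relates the size of $B_n$ to that of $\beta$. It refers to the condition

$$\sqrt n\,\sup_tB_n(t)/W(t)\to0. \tag{3}$$

**Proposition 1** *Suppose that Assumption 1 holds.*

(i) *If $\beta(\varepsilon)=O(\varepsilon^\gamma)$ with $1/2<\gamma\le1$, then (3) holds whenever $k=o(n^{1-1/(2\gamma)})$, in particular for $k=\lceil\log n\rceil$.*

(ii) *If $\beta(\varepsilon)=o(\sqrt\varepsilon)$, then (3) holds for some nondecreasing sequence $k$ satisfying Assumption 2.*

(iii) *For fixed $t$, some nondecreasing sequence $k$ satisfying Assumption 2 gives $\sqrt nB_n(t)\to0$ if and only if $\beta_t(\varepsilon)=o(\sqrt\varepsilon)$.*

Call $f$ *piecewise monotone* if finitely many points split $\mathbb R$ into open intervals on each of which $f$ is monotone.

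**Proposition 2** *Suppose that Assumption 1 holds.*

(i) *If $f$ is piecewise monotone, then $\beta(\varepsilon)=o(\sqrt\varepsilon)$. If also $G\in L^p(0,1)$ with $2<p\le\infty$, then $\beta(\varepsilon)=O(\varepsilon^{1-1/p})$.*

(ii) *If the support is bounded and $f$ is bounded away from zero on it, then $\beta(\varepsilon)\le C\omega(C\varepsilon)^2$ for some constant $C$.*

(iii) *If $f$ is bounded and locally absolutely continuous on its support, $\mathbb E(X^2)<\infty$ and $\mathbb E\{f'(X)^2\}<\infty$, then $\beta(\varepsilon)=O(\varepsilon^{4/7})$.*

The hypotheses in (iii) imply Assumption 1.

## 3 Weak limit

Let

$$\Delta_n(u)=\sqrt n\{Q_n(u)-x_u\},\qquad L_n(t)=\frac2{\sqrt n}\sum_{i=1}^n\{(X_i-t)^+f(X_i)-\Psi(t)\}.$$

The first result reduces the study of $\hat R_n$ to that of the quantile process $\Delta_n$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. Then*

$$\sqrt n\{\hat R_n(u)-R(u)+B_n(x_u)\}=L_n(x_u)-\mu(u)\Delta_n(u)+r_n(u), \tag{4}$$

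*where*

$$\sup_{0<u<1}\frac{|r_n(u)|}{W(x_u)+|\Delta_n(u)|}\xrightarrow{P}0 .$$

As in JP, define

$$Y_i(u)=2\{(X_i-x_u)^+f(X_i)-R(u)\}+\frac{\mathbf 1\{X_i\le x_u\}-u}{f(x_u)}\,\mu(u),\qquad \varrho^2(u)=\mathbb E\{Y_1(u)^2\}.$$

Let $Z$ be a centred Gaussian process with covariance $\mathbb E\{Y_1(u)Y_1(v)\}$, and put

$$\rho_n(u)=\sqrt n\{\hat R_n(u)-R(u)+B_n(x_u)\}-\frac1{\sqrt n}\sum_{i=1}^nY_i(u).$$

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and that $F$ has a positive derivative $f(x_u)$ at $x_u$. Then $\rho_n(u)\xrightarrow{P}0$. Consequently,*

$$\sqrt n\{\hat R_n(u)-R(u)\}\xrightarrow{\mathcal L}N(0,\varrho^2(u))\quad\text{if and only if}\quad\sqrt nB_n(x_u)\to0 .$$

*Moreover, $Y_1(u)$ is the efficient influence function of $R(u)$ in the nonparametric model.*

By Proposition 1 (iii), the efficient limit is attained with some nondecreasing sequence $k$ satisfying Assumption 2 exactly when $\beta_{x_u}(\varepsilon)=o(\sqrt\varepsilon)$.

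**Remark 1** The variance $\varrho^2(u)$ is finite if and only if $\int\{(x-x_u)^+\}^2f^3<\infty$. Requiring this at every $u$, for both $X$ and $-X$, is the same as Assumption 1.

For the global result let $w=g^2$, and let $\|\cdot\|_w$ be the norm of $L^2(w)=L^2((0,1),w(u)du)$. The following condition controls the quantile process.

**Assumption 3** $f$ is positive on its support, and there are constants $C$ and $0\le\gamma_0<1/2$ such that

(i) $g(u)\le Cg(v)$ whenever $1/2\le u(1-v)/\{v(1-u)\}\le2$;

(ii) $g(u)\le C(v/u)^{\gamma_0}g(v)$ whenever $0<u<v\le1/2$.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold.*

(i) *Let $J=[u_1,u_2]\subset(0,1)$, with $f$ positive and continuous on a neighbourhood of $[x_{u_1},x_{u_2}]$. Alternatively, let $J=(0,1)$, with $f$ uniformly continuous and bounded away from zero on a bounded support. Then $\sup_J|\rho_n|\xrightarrow{P}0$, and $\sqrt n(\hat R_n-R)\xrightarrow{\mathcal L}Z$ in $\ell^\infty(J)$ if and only if $\sqrt n\sup_{u\in J}B_n(x_u)\to0$.*

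(ii) *Under Assumption 3, $\|\rho_n\|_w\xrightarrow{P}0$, and $\sqrt n(\hat R_n-R)\xrightarrow{\mathcal L}Z$ in $L^2(w)$ if and only if $\sqrt n\|B_n\circ Q\|_w\to0$. In that case $n\|\hat R_n-R\|_w^2\xrightarrow{\mathcal L}\|Z\|_w^2$.*

Since $\|W\circ Q\|_w=\|G\|_{L^2}<\infty$, condition (3) implies all the bias conditions in Theorems 3 and 4.

**Corollary 1** *Let $k=\lceil\log n\rceil$. Under the hypotheses on $f$ in Theorem 6 of JP, or in their Theorem 7, the conclusions of that theorem hold for $\hat R_n$. In the second case so does their Corollary 2. The conditions involving $f''$ are not needed.*

Proposition 2 (ii) covers smoothness above $1/4$ when $f$ is bounded away from zero. That restriction can be removed by mixing with a known density, at the price of invariance. Let $q$ be the standard Cauchy density. Independently for each $i$, keep $X_i$ with probability $1/2$ and otherwise replace it with a draw from $q$. Let $\Psi_n^*$ be the statistic in (1) computed from the new sample, and define

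$$\tilde\Psi_n(t)=4\,\mathbb E\{\Psi_n^*(t)\mid X_1,\dots,X_n\}-\frac2n\sum_{i=1}^n(X_i-t)^+q(X_i)-\int(x-t)^+q^2(x)\,dx .$$

The estimator $\tilde R_n=\tilde\Psi_n\circ Q_n$ depends on the data only.

**Theorem 5** *Suppose that Assumption 1 holds, that $\omega(h)=O(h^s)$ for some $s>1/4$, and that $\int|x|^pf^2<\infty$ for every $p>0$. Let $k=\lceil\log n\rceil$. Then Theorems 2, 3 and 4 (i) hold with $\tilde R_n$ in place of $\hat R_n$ and with $B_n$ replaced by $0$.*

The last result concerns smoothness exactly $1/4$. Let $\mathcal C$ be the class of positive densities on $[0,1]$ such that $\sup\{|f(x)-f(y)|:x,y\in[0,1],\ |x-y|\le h\}=o(h^{1/4})$.

**Theorem 6** *Let $u\in(0,1)$.*

(i) *For each $f\in\mathcal C$ there is a sequence $k$ such that $\sqrt n\{\hat R_n(u)-R_f(u)\}\xrightarrow{\mathcal L}N(0,\varrho_f^2(u))$.*

(ii) *No sequence of estimators $T_n$ satisfies $\sqrt n\{T_n-R_f(u)\}\xrightarrow{\mathcal L}N(0,\varrho_f^2(u))$ for every $f\in\mathcal C$.*

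Thus the dependence of $k$ on $f$ in part (i) cannot be removed, whether by a data-driven choice or by another method.

## 4 Some illustrations

### 4.1 Bounded densities with finitely many modes

If $f$ is bounded and piecewise monotone, then $|x|f(x)\to0$ as $|x|\to\infty$, so $G$ is bounded. Hence Assumption 1 holds, $\beta(\varepsilon)=O(\varepsilon)$, and (3) holds for every $k$ satisfying Assumption 2. This covers the uniform and Laplace laws, all Student laws and all Pareto laws. The Cauchy law, with $g(u)=\sin^2(\pi u)/\pi$, and the Pareto laws, with $g(u)=\alpha(1-u)^{1+1/\alpha}$, also satisfy Assumption 3.

### 4.2 Unbounded densities

For a piecewise monotone density, Assumption 1 alone ensures that a suitable $k$ exists. Consider $f(x)=\alpha x^{\alpha-1}$ on $(0,1)$ with $\alpha<1$, so that $g(u)=\alpha u^{1-1/\alpha}$. Assumption 1 holds exactly when $\alpha>2/3$. In that whole range Assumption 3 holds too, and $k=\lceil\log n\rceil$ gives (3). For $\alpha\le3/4$ the density is not in $L^4$, and so lies in no Sobolev space of order above $1/4$.

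### 4.3 The kernel estimator under the uniform law

Let $X$ be uniform on $(0,1)$. Let $f_n$ be a kernel estimator with a bounded, symmetric, compactly supported kernel $K$ and nonrandom bandwidth $h\to0$. On $[u,1]$, for small $h$, its mean is $1-\int_{(1-x)/h}^\infty K$. It follows that

$$\mathbb E\Big\{\frac1n\sum_{i=1}^n(X_i-u)^+f_n(X_i)\Big\}-R(u)=-h(1-u)\int_0^\infty yK(y)\,dy+o(h)+O\Big(\frac1{nh}\Big).$$

When $nh^2\to\infty$, as JP assume, this bias dominates the standard deviation, which is $O(n^{-1/2})$. Display (35) in their proof therefore needs an additional condition at a finite right endpoint. None of their results is used here. For the same law, the bias of $\Psi_n(u)$ is $O(k/n)$.

## 5 Conclusions and further research

Under Assumptions 1 and 2, at a quantile with positive density, the only obstacle to the efficiency of $\hat R_n$ is the approximation error $B_n$. This criterion is exact for $\hat R_n$, and Theorem 6 shows that no estimator is efficient throughout the critical Hölder class. Optimal rates below the threshold, estimation of $\varrho^2(u)$ and the choice of $k$ in finite samples have not been addressed.

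## 6 Proofs

Below, $C$ denotes a constant that may change from line to line. Write $X_i=Q(U_i)$ with $U_i$ independent and uniform, and put

$$V_n(u)=U_{\lceil nu\rceil:n},\qquad \alpha_n(u)=n^{-1/2}\sum_{i=1}^n(\mathbf 1\{U_i\le u\}-u).$$

Since $F'(X)=f(X)>0$ almost surely, $Q$ is differentiable at almost every $u$, with $Q'(u)=1/g(u)\in(0,\infty)$.

Let $G^*(u)$ be the supremum of the averages of $G$ over the subintervals of $(0,1)$ containing $u$. The Hardy–Littlewood theorem gives $G^*\in L^2(0,1)$, and $G\le G^*$ almost everywhere. If $0<v<v'<1$ and $u\in[v,v']$, then

$$W(x_u)\,\frac{v'-v}{Q(v')-Q(v)}\le G^*(u)+1. \tag{5}$$

Indeed, with $I=(Q(v),Q(v'))$ and $p=v'-v$, we have $W(x_u)\le\inf_IW+|I|$ and $p^2\le|I|\int_If^2$. So the left side is at most $p^{-1}\int_IWf^2+p=p^{-1}\int_v^{v'}G+p$.

Apart from its endpoints, the set of $v$ with $x\in I(v,\varepsilon)$ is $(F(x)-\varepsilon,F(x))$. Hence, for every $H\ge0$,

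$$\frac1\varepsilon\int_{-\varepsilon}^1\int_{I(v,\varepsilon)}H(x)\,dx\,dv=\int H(x)\,dx. \tag{6}$$

In particular, $\beta_t\le\Psi(t)$ and $\beta\le\int Wf^2$.

**Proof of Theorem 1** Let $\varphi(x)=(x-t)^+$. There are $n(n-1)$ ordered pairs of observations. If a pair has uniform values $v$ and $v+\varepsilon$, exactly $k-1$ other observations lie between them with probability $\binom{n-2}{k-1}\varepsilon^{k-1}(1-\varepsilon)^{n-k-1}$. The density of $\xi_n$ is $(k-1)\binom{n-2}{k-1}\varepsilon^{k-2}(1-\varepsilon)^{n-k-1}$. Therefore

$$\mathbb E\Psi_n(t)=\int_0^1\varphi(Q(v))g_n(v)\,dv,\qquad g_n(v)=\mathbb E\frac{\xi_n}{|I(v,\xi_n)|}, \tag{7}$$

with $1/\infty=0$.

Fix $\varepsilon$ and a window $I=(y,z)$. Then $\int_I\varphi f^2=e_\varphi(I)+\kappa(I)$, where $\kappa(I)=(\int_I\varphi f)^2/\int_I\varphi$, read as $0$ if the denominator is $0$ or $\infty$. Let $\tau(I)=\varphi(y)\varepsilon^2/|I|$ for bounded $I$, and $\tau(I)=0$ otherwise. We claim that $|\kappa(I)-\tau(I)|\le2\varepsilon^2$.

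If $z=\infty$ or $z\le t$, both terms vanish. If $y<t<z<\infty$, then $\tau(I)=0$ and $\kappa(I)\le\{(z-t)\varepsilon\}^2/\{(z-t)^2/2\}=2\varepsilon^2$. If $t\le y<z<\infty$, put $A=y-t$ and $L=z-y$. Then $\int_I\varphi f=\varepsilon(A+\theta L)$ for some $\theta\in[0,1]$, and $\int_I\varphi=L(A+L/2)$. Thus

$$\kappa(I)-\tau(I)=\varepsilon^2\,\frac{A(2\theta-1/2)+\theta^2L}{A+L/2}\in[-\varepsilon^2/2,\,2\varepsilon^2],$$

which proves the claim. Integrating over $v$ and using (6) with $H=\varphi f^2$ gives

$$\Big|\Psi(t)-\beta_t(\varepsilon)-\int_0^1\frac{\varphi(Q(v))\,\varepsilon}{|I(v,\varepsilon)|}\,dv\Big|\le4\varepsilon .$$

Put $\varepsilon=\xi_n$ and take expectations. The result follows from (7) and $\mathbb E\xi_n=(k-1)/(n-1)\le k/n$. □

**Proof of Proposition 1** Since $(x-t)^+\le W(t)W(x)$, we have $B_n(t)\le W(t)\,\mathbb E\beta(\xi_n)$. In case (i), Jensen's inequality gives $\mathbb E\beta(\xi_n)\le C(k/n)^\gamma$, which suffices.

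In case (ii), let $\eta(\varepsilon)=\sup_{\delta\le\varepsilon}\beta(\delta)/\sqrt\delta$. This function is bounded and nondecreasing, and it tends to $0$. Take $k=\max\{2,\lfloor\min(1/\eta(n^{-1/4}),n^{1/4})\rfloor\}$. Splitting according to whether $\xi_n\le n^{-1/4}$ gives

$$\sqrt n\,\mathbb E\beta(\xi_n)\le\sqrt k\,\eta(n^{-1/4})+Ckn^{-3/8}\to0 .$$

The same argument applied to $\beta_t$ gives sufficiency in (iii).

For necessity, note that $\varepsilon\beta_t(\varepsilon)$ is nondecreasing in $\varepsilon$, because $e_\varphi(I)$ increases with $I$. Let $\varepsilon_n=k/(2n)$. By Chebyshev's inequality $P(\varepsilon_n\le\xi_n\le4\varepsilon_n)\to1$, so $B_n(t)\ge\beta_t(\varepsilon_n)/8$ for large $n$. Hence $\beta_t(\varepsilon_n)=o(n^{-1/2})$. Given a small $\varepsilon$, take the largest $n$ with $\varepsilon_n\ge\varepsilon$. As $k$ is nondecreasing, $\varepsilon>\varepsilon_{n+1}\ge\max\{\varepsilon_n/2,1/(n+1)\}$. Therefore $\beta_t(\varepsilon)\le2\beta_t(\varepsilon_n)=o(\sqrt\varepsilon)$. □

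**Proof of Proposition 2** Let $c_\varepsilon(x)=\inf\{f(y):|F(y)-F(x)|\le\varepsilon\}$. If an interval $I$ has probability at most $\varepsilon$, the choice $c=\inf_If$ in (2) gives

$$e_W(I)\le\int_IWf\,(f-c_\varepsilon). \tag{8}$$

By (6),

$$\beta(\varepsilon)\le D(\varepsilon):=\int Wf(f-c_\varepsilon)=\int_0^1W(x_s)\{g(s)-c_\varepsilon(x_s)\}\,ds .$$

For almost every $s\in(\varepsilon,1-\varepsilon)$, the infimum defining $c_\varepsilon(x_s)$ is over $[x_{s-\varepsilon},x_{s+\varepsilon}]$.

(i) Consider an interval on which $f$ is nonincreasing, and let $u_1$ and $u_2$ be the values of $F$ at its endpoints. For almost every $s\in(u_1+\varepsilon,u_2-\varepsilon)$, the last integrand equals

$$W(x_s)\{g(s)-g(s+\varepsilon)\}\le G(s)-G(s+\varepsilon)+(x_{s+\varepsilon}-x_s)g(s+\varepsilon)\le G(s)-G(s+\varepsilon)+\varepsilon .$$

The final step holds because $f\ge g(s+\varepsilon)$ on $(x_s,x_{s+\varepsilon})$, an interval of probability $\varepsilon$. On integration, the difference $G(s)-G(s+\varepsilon)$ telescopes. For $s$ within $\varepsilon$ of $u_1$ or $u_2$, bound the integrand by $G(s)$. Nondecreasing pieces are treated symmetrically. Thus

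$$D(\varepsilon)\le\varepsilon+C\sup_{|A|\le\varepsilon}\int_AG .$$

Hölder's inequality gives both assertions, the first because $G^2$ is integrable.

(ii) Given $h>0$, let $J_l=[lh,(l+2)h]$ for $l\in\mathbb Z$, and let $f_l$ be the average of $f$ over $J_l$. Put $H_h=\sum_l\mathbf 1_{J_l}(f-f_l)^2$. We have $\int_{J_l}(f-f_l)^2=(4h)^{-1}\iint_{J_l\times J_l}\{f(x)-f(y)\}^2\,dx\,dy$, and any interval of length at most $h$ lies in some $J_l$. Hence

$$\int H_h\le2\omega(2h)^2,\qquad \inf_c\int_I(f-c)^2\le\int_IH_h\quad\text{if }|I|\le h. \tag{9}$$

Take $h=\varepsilon/\inf f$, the infimum being over the support. Bounded windows lie in the support and have length at most $h$. By (6) and (9), they contribute at most $C\omega(2h)^2$ to $\beta(\varepsilon)$. Unbounded windows correspond to a set of $v$ of measure $2\varepsilon$. Each meets the support only within distance $h$ of an endpoint, where the integral of $f^2$ is at most $\omega(h)^2$. They contribute at most $C\omega(h)^2$.

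(iii) Let $\varepsilon<1/2$ and $\delta(s)=2\int_0^1\mathbf 1\{|v-s|\le\varepsilon\}|f'(x_v)|\,dv$. Young's inequality gives $\|\delta\|_{L^2}\le C\varepsilon$. If $\underline x$ is finite, discard $s\le\varepsilon$, and if $\overline x$ is finite, discard $s\ge1-\varepsilon$. The discarded values contribute $O(\varepsilon)$ to $D(\varepsilon)$. For almost all other $s$, integration of $(f^2)'$ gives $g(s)^2-c_\varepsilon(x_s)^2\le\delta(s)$. Hence, for any $\lambda>0$,

$$g(s)-c_\varepsilon(x_s)\le\lambda\mathbf 1\{g(s)\le\lambda\}+\delta(s)/\lambda .$$

Also $P\{f(X)\le\lambda\}\le2T\lambda+\mathbb E(X^2)/T^2$, which is $O(\lambda^{2/3})$ for $T=\lambda^{-1/3}$. The Cauchy–Schwarz inequality now gives $D(\varepsilon)\le C(\varepsilon+\lambda^{4/3}+\varepsilon/\lambda)$. Take $\lambda=\varepsilon^{3/7}$. □

**Lemma 1** *Suppose that Assumptions 1 and 2 hold. Then*

(i) $\mathbb E\sup_tW(t)^{-2}\big[\sqrt n\{\Psi_n(t)-\mathbb E\Psi_n(t)\}-L_n(t)\big]^2\to0$;

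(ii) *the Lipschitz constant of $\mathbb E\Psi_n-\Psi$ tends to $0$.*

**Proof** By (7), the Lipschitz constant in (ii) is at most $\int_0^1|g_n-g|$. By (5), $\xi_n/|I(v,\xi_n)|\le G^*(v)+1$. For almost every $v$ this ratio tends to $g(v)$ in probability. Two applications of dominated convergence give (ii). We prove (i) in four steps.

*Step 1: a Hilbert space formulation.* Let $\chi_x$ be the indicator of the interval between $0$ and $x$. In $\mathbb R^2\times L^2(\mathbb R)$ put $\Phi(x)=(1,x^+,\chi_x)$ and $\zeta_t=((-t)^+,1,-\chi_t)$. Then

$$\langle\Phi(x),\zeta_t\rangle=(x-t)^+,\qquad \|\Phi(x)\|\le W(x),\qquad \|\zeta_t\|\le W(t),$$

and $\|\Phi(x)-\Phi(y)\|\le|x-y|+|x-y|^{1/2}$. For points $y_1<\dots<y_N$, form the sum $\sum_{i\le N-k}\Phi(y_i)/(y_{i+k}-y_i)$. Let $S_n$ and $S_{n-1}$ be this sum for the first $n$ and the first $n-1$ observations, with the same $k$. Put

$$\nu=\frac{k-1}{n-1},\qquad \Gamma=\frac1n\Big\{\nu S_n-2\sum_{i=1}^n\Phi(X_i)f(X_i)\Big\}.$$

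The bracket in (i) equals $\sqrt n\langle\Gamma-\mathbb E\Gamma,\zeta_t\rangle$. It therefore suffices to show that $n\,\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\to0$.

The Efron–Stein inequality states that $\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le\sum_i\mathbb E\|\Gamma-\Gamma_i\|^2$, for square integrable $\Gamma$ and $\Gamma_i$ with $\Gamma_i$ not depending on $X_i$. See Boucheron et al. (2013, Theorem 3.1), applied to each coordinate. Square integrability is checked in Step 3. By symmetry,

$$n\,\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le\mathbb E\|\nu(S_n-S_{n-1})-2\Phi(X_n)f(X_n)\|^2. \tag{10}$$

*Step 2: adding one observation.* Write $x=X_n$. Let $a_l$ and $b_l$ be the distances from $x$ to its $l$th neighbours on the left and on the right. Set them equal to $\infty$ if there is no such neighbour, and put $b_0=0$. Adding $x$ creates one term and shortens the spacings that start at its $k$ nearest left neighbours. Precisely,

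$$S_n-S_{n-1}=\frac{\Phi(x)}{b_k}+\sum_{l=1}^kw_l\,\Phi(x-a_l),\qquad w_l=\frac1{a_l+b_{k-l}}-\frac1{a_l+b_{k-l+1}}\ge0,$$

where terms with $a_l=\infty$ are omitted.

Let $m=1/b_k+\sum_lw_l$. Since $w_la_l\le1$, we have $\sum_lw_la_l\le k$ and $\sum_lw_l\sqrt{a_l}\le\sqrt{km}$. Hence the norm on the right of (10) is at most

$$W(x)|\nu m-2f(x)|+\nu k+\sqrt{\nu k\cdot\nu m}.$$

Assumption 2 gives $\nu k\to0$. It remains to show that

$$\mathbb E\big[W(X_n)^2\{\nu m-2f(X_n)\}^2\big]\to0, \tag{11}$$

which also shows that $\mathbb E(\nu m)$ is bounded.

*Step 3: domination.* Let $j=\lfloor k/2\rfloor$. Each $w_l$ is nonincreasing in $a_l$. Replace $a_l$ by $a_j$ for $l>j$, and by $0$ for $l\le j$. Both sums telescope, and

$$m\le\frac1{b_k}+\frac1{a_j}+\Big(\frac1{b_{k-j}}-\frac1{b_k}\Big)\le\frac1{a_j}+\frac1{b_j}.$$

Condition on $U_n=u$. Let $a_l'$ and $b_l'$ be the corresponding distances for the uniform sample. By (5),

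$$W(x)\,m\le\{G^*(u)+1\}(1/a_j'+1/b_j').$$

When finite, $b_j'$ is the $j$th order statistic of the $n-1$ uniform variables $(U_i-u)\bmod1$. So $\mathbb E(b_j')^{-4}\le\prod_{i=1}^4(n-i)/(j-i)$ for $j\ge5$, and the same holds for $a_j'$. Thus, for large $n$,

$$\mathbb E[\{W(x)\nu m\}^4\mid U_n=u]\le C\{G^*(u)+1\}^4. \tag{12}$$

In particular $W(X_n)m$ is square integrable, and hence so is $\Phi(X_n)/b_k$. Since $S_n$ is a sum of $n$ terms distributed as $\Phi(X_n)/b_k$, it is square integrable. By Step 2, so is $S_{n-1}$.

*Step 4: the limit.* Fix $u$ with $Q'(u)=1/g(u)\in(0,\infty)$. For each $s>0$, the number of $U_i$ in $(u,u+sk/n]$, divided by $k$, tends to $s$ in probability. By monotonicity, $\max_{l\le k}|nb_l'-l|/k\xrightarrow{P}0$, and likewise for $a_l'$. With $\lambda=k/\{ng(u)\}$, differentiability of $Q$ at $u$ gives

$$a_l=\lambda\{l/k+o_P(1)\},\qquad b_l=\lambda\{l/k+o_P(1)\},$$

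uniformly in $l\le k$. Now

$$m=\frac1{b_k}+\sum_{l=1}^k\frac{b_{k-l+1}-b_{k-l}}{(a_l+b_{k-l})(a_l+b_{k-l+1})}.$$

The denominators in the sum are $\lambda^2\{1+o_P(1)\}$, uniformly in $l$. The numerators are nonnegative and add up to $b_k$. Hence $\lambda m\xrightarrow{P}2$, that is, $\nu m\xrightarrow{P}2g(u)$.

By (12), the conditional expectation in (11) tends to $0$ for almost every $u$, and it is at most $C\{G^*(u)+1\}^2$. This bound is integrable, so (11) follows. □

**Proof of Theorem 2** Write $t=x_u$, $t_n=Q_n(u)$ and $E_n=\mathbb E\Psi_n-\Psi$. Then

$$\hat R_n(u)-R(u)=(\Psi_n-\mathbb E\Psi_n)(t_n)+\{E_n(t_n)-E_n(t)\}+E_n(t)+\{\Psi(t_n)-\Psi(t)\}.$$

Multiply by $\sqrt n$ and consider the four terms in turn. All the $o$ and $o_P$ terms below are uniform in $u$.

By Lemma 1 (i), the first is $L_n(t_n)+o_P(1)W(t_n)$, and $W(t_n)\le W(t)+|\Delta_n(u)|$. Moreover,

$$|L_n(t_n)-L_n(t)|\le2|\Delta_n(u)|\sup_y\Big|\frac1n\sum_{i=1}^nf(X_i)\mathbf 1\{X_i>y\}-\int_y^\infty f^2\Big| .$$

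The supremum tends to $0$ almost surely, by the strong law and monotonicity in $y$.

The second term is $o(1)|\Delta_n(u)|$, by Lemma 1 (ii). The third is $-\sqrt nB_n(t)+o(1)$, by Theorem 1.

The fourth is $-\sqrt n\int_t^{t_n}\mu(F(y))\,dy$. On the range of integration, $|F(y)-u|\le\sup_v|V_n(v)-v|\to0$ almost surely. As $\mu$ is uniformly continuous, this term is $-\{\mu(u)+o_P(1)\}\Delta_n(u)$. This proves (4). □

**Proof of Theorem 3** By (4),

$$\rho_n(u)=-\mu(u)\{\Delta_n(u)+\alpha_n(u)/g(u)\}+r_n(u). \tag{13}$$

Ghosh (1971) shows that $\Delta_n(u)+\alpha_n(u)/g(u)\xrightarrow{P}0$ when $F'(x_u)=g(u)>0$. In particular $\Delta_n(u)=O_P(1)$, so $\rho_n(u)\xrightarrow{P}0$. The equivalence follows from the central limit theorem, since $B_n$ is not random.

Now consider the densities $f(1+\theta s)$, with $s$ bounded and $\mathbb Es(X)=0$. At $\theta=0$, the $u$-quantile has derivative $-\mathbb E[s(X)\mathbf 1\{X\le x_u\}]/f(x_u)$. The function $\Psi(t)$ changes by $2\theta\int(x-t)^+f^2s+O(\theta^2)$, locally uniformly in $t$. As $\Psi'(x_u)=-\mu(u)$, the derivative of $R(u)$ is $\mathbb E\{Y_1(u)s(X_1)\}$. These scores are dense among centred square integrable functions, so $Y_1(u)$ is the efficient influence function. □

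**Proof of Theorem 4** (i) For the uniform quantile process, $\sup_u|\sqrt n\{V_n(u)-u\}+\alpha_n(u)|\xrightarrow{P}0$. This follows from the asymptotic equicontinuity of $\alpha_n$. The mean value theorem and the uniform continuity of $Q'$ then give $\sup_J|\Delta_n+\alpha_n/g|\xrightarrow{P}0$. By (13) and Theorem 2, $\sup_J|\rho_n|\xrightarrow{P}0$.

The functions $(x-t)^+f(x)$ are Lipschitz in $t$, with square integrable coefficient $f(X)$, and $t$ ranges over a bounded set. The indicators of half-lines form a Donsker class, and $\mu/g$ is bounded on $J$. So $n^{-1/2}\sum_iY_i\xrightarrow{\mathcal L}Z$ in $\ell^\infty(J)$.

This proves that $d_n=\sqrt nB_n\circ Q\to0$ is sufficient. Conversely, suppose that $\sqrt n(\hat R_n-R)$ also converges in law to $Z$. By tightness, the nonrandom sequence $d_n$ is relatively compact. For any limit point $d$, the processes $Z-d$ and $Z$ have the same law, so $d=0$.

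(ii) We have $w(u)\,\mathbb EY_1(u)^2\le C\{G(u)^2+1\}$, which is integrable. The central limit theorem in Hilbert spaces and the last argument thus reduce the proof to showing $\|\rho_n\|_w\xrightarrow{P}0$.

On $(1-1/n,1)$ we have $\hat R_n=0$ and

$$0\le B_n(x_u)\le R(u)\le C\int_{1-1/n}^1G=o(n^{-1/2}).$$

Also $\int_{1-1/n}^1w\,\mathbb EY_1^2\to0$. So this interval is negligible. On the rest of $(0,1)$, by (13) and Theorem 2, it suffices to prove

$$\int_0^{1-1/n}(g\Delta_n+\alpha_n)^2\,du\xrightarrow{P}0. \tag{14}$$

Indeed, (14) implies $\int_0^{1-1/n}g^2\Delta_n^2=O_P(1)$, and $\int_0^1W(x_u)^2w(u)\,du<\infty$.

We use the linear bounds for uniform order statistics (Shorack and Wellner 1986, Sect. 10.4). For every $\eta>0$ there is $C_\eta$ such that, with probability at least $1-\eta$, all the ratios $nU_{i:n}/i$ and $n(1-U_{i:n})/(n-i+1)$ lie in $[1/C_\eta,C_\eta]$. Call this event $\Omega_n$. Since $f$ is positive on its support,

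$$g(u)\Delta_n(u)=\sqrt n\int_u^{V_n(u)}\frac{g(u)}{g(v)}\,dv .$$

Let $u\in[1/n,1-1/n]$. On $\Omega_n$, the odds of $u$ and $V_n(u)$ are within a fixed factor of each other. Iterating Assumption 3 (i) gives $|g(u)\Delta_n(u)|\le C\sqrt n|V_n(u)-u|$. This bound and $\alpha_n(u)$ have uniformly bounded fourth moments, by the Dvoretzky–Kiefer–Wolfowitz inequality. By Ghosh's theorem, $g\Delta_n+\alpha_n\xrightarrow{P}0$ at almost every $u$. Hence

$$\mathbb E\Big\{\mathbf 1_{\Omega_n}\int_{1/n}^{1-1/n}(g\Delta_n+\alpha_n)^2\Big\}\to0 .$$

Let $u<1/n$, so that $V_n(u)=U_{1:n}$. Use Assumption 3 (ii) if $u<U_{1:n}$, and Assumption 3 (i) otherwise. On $\Omega_n$, for large $n$, this gives $|g(u)\Delta_n(u)|\le Cn^{-1/2}(nu)^{-\gamma_0}$. The square of this bound has integral $O(n^{-2})$ over $(0,1/n)$, and $\mathbb E\int_0^{1/n}\alpha_n^2\le1/n$. As $\eta$ is arbitrary, (14) follows. □

**Proof of Corollary 1** The hypotheses of JP include those of Proposition 2 (iii). So Assumption 1 and (3) hold, and Theorem 3 applies.

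Their Theorem 7 assumes in addition that $g>0$ and that $|(\log g)'(u)|\le C/\{u(1-u)\}$. Since $f$ is continuous on its support, it is then positive there, and integration gives Assumption 3 (i). They also assume that $g$ either has a positive finite limit at $0$ or is nondecreasing near $0$. This gives Assumption 3 (ii) with $\gamma_0=0$, and Theorem 4 (ii) applies. □

**Proof of Theorem 5** The new sample is a random sample from $\bar f=(f+q)/2$, which satisfies Assumption 1. Bars will denote quantities defined from $\bar f$. Expanding $\bar f^2$ gives

$$\mathbb E\tilde\Psi_n-\Psi=4(\mathbb E\Psi_n^*-\bar\Psi).$$

Given the data, four times the conditional mean of $\bar L_n(t)$ is the centred version of $2n^{-1/2}\sum_i(X_i-t)^+(f+q)(X_i)$. The second term of $\tilde\Psi_n$ removes the part involving $q$. By Lemma 1 for $\bar f$ and the conditional Jensen inequality, both parts of Lemma 1 hold for $\tilde\Psi_n$. Theorem 1 holds for $\tilde\Psi_n$ with $4\bar B_n$ in place of $B_n$ and error bound $16k/n$.

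The proofs of Theorems 2, 3 and 4 (i) use nothing else about the estimator. By Proposition 1 (i), it remains to show that $\bar\beta(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>1/2$.

For every interval $I$, $\bar e_W(I)$ is at most the average of the corresponding errors for $f$ and $q$. A window of $\bar f$ has $q$-probability at most $2\varepsilon$. By (8) for $q$, (6) for $\bar f$, and the bound on $D$ in the proof of Proposition 2 (i), the errors for $q$ contribute $O(\varepsilon)$.

For the errors of $f$, let $T=\varepsilon^{-\eta}$ with $0<\eta<1/2$. For small $\varepsilon$, a window that meets $[-T,T]$ lies in $[-2T,2T]$ and has length at most $C\varepsilon T^2$. By (6) and (9), such windows contribute at most $CT(\varepsilon T^2)^{2s}$. The others contribute at most $\int_{|x|>T}Wf^2$, which is $O(T^{-p})$ for every $p$. Choose $\eta$ so small that $2s-\eta(1+4s)>1/2$, and then take $p$ large. □

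**Proof of Theorem 6** For $f\in\mathcal C$ we have $\omega(h)^2=o(\sqrt h)$. Part (i) follows from Proposition 2 (ii), Proposition 1 (ii) and Theorem 3.

For part (ii), suppose that such a sequence $T_n$ exists. Let $\mathcal E$ be the space of functions on $[0,1]$ with modulus of continuity $o(h^{1/4})$, equipped with the Hölder norm of order $1/4$. It is complete and closed under products. The class $\mathcal C$ is an open subset of a closed affine subspace of $\mathcal E$, so it is a Baire space.

Let $d_n(f)$ be the bounded Lipschitz distance between $N(0,\varrho_f^2(u))$ and the law of $\sqrt n\{T_n-R_f(u)\}$ under $f$. Each $d_n$ is continuous on $\mathcal C$. For every $j$, the closed sets $\{f:d_n(f)\le1/j\text{ for all }n\ge N\}$, $N\ge1$, cover $\mathcal C$. The union of their interiors is therefore open and dense. Intersecting over $j$ yields an $f_0\in\mathcal C$ with the following property: for every $j$, the bound $d_n\le1/j$ holds on a fixed neighbourhood of $f_0$ for all large $n$.

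In particular, $d_n\{f_0(1+s/\sqrt n)\}\to0$ for every $s\in\mathcal E$ with $\int sf_0=0$. These scores form a linear space that is dense among centred square integrable functions. So $T_n$ is regular at $f_0$, with the efficient limit law. Such an estimator is asymptotically linear in the efficient influence function (van der Vaart 1998, Lemma 25.23). Thus, with $x_u$ and $Y_i$ defined from $f_0$,

$$\sqrt n\{T_n-R_{f_0}(u)\}=\Lambda_n+o_P(1)\quad\text{under }f_0,\qquad \Lambda_n=n^{-1/2}\sum_{i=1}^nY_i(u). \tag{15}$$

Fix $c\in(x_u,1)$ and a $C^1$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For $\lambda>0$ put $m=\lceil\lambda n\rceil$ and $\ell=(1-c)/m$. For $\sigma\in\{-1,1\}^m$ define

$$f_\sigma=f_0+\phi_\sigma,\qquad \phi_\sigma(x)=\delta\ell^{1/4}\sum_{j=1}^m\sigma_j\,\psi\Big(\frac{x-c}\ell-j+1\Big).$$

The norm of $\phi_\sigma$ in $\mathcal E$ is at most $C\delta$, whatever $\ell$ is. Fix $\delta>0$, independent of $\lambda$, so small that all the $f_\sigma$ lie in a neighbourhood of $f_0$ on which $\varrho_f(u)$ is bounded and $d_n\le1/4$ for large $n$.

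All the $f_\sigma$ have the same $u$-quantile $x_u$. Each bump integrates to zero, and $(x-x_u)f_0$ oscillates by $o(\ell^{1/4})$ on each cell. Therefore $\int(x-x_u)f_0\phi_\sigma=o(\sqrt\ell)$, uniformly in $\sigma$. It follows that, again uniformly in $\sigma$,

$$\sqrt n\{R_{f_\sigma}(u)-R_{f_0}(u)\}\to A:=\delta^2\sqrt{\frac{1-c}\lambda}\int_c^1(x-x_u)\,dx .$$

It also follows that under $f_\sigma$ the mean of $\Lambda_n$ tends to $0$. Its variance is at most a constant $C_0$ independent of $\lambda$, because $Y_1(u)$ is bounded.

Let $\sigma$ and $\sigma'$ be independent and uniform. Let $\gamma_j\le C\ell^{3/2}$ be the integral of $\phi_\sigma^2/f_0$ over the $j$th cell. Under $f_0$, the likelihood ratio of the mixture of the laws $f_\sigma^{\otimes n}$ has second moment

$$\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'\gamma_j\Big)^n\le\prod_j\cosh(n\gamma_j)\le\exp(Cn^2m\ell^3),$$

which is bounded in $n$. So (15) also holds under the mixture. By Chebyshev's inequality,

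$$\liminf_n\,2^{-m}\sum_\sigma P_{f_\sigma}\big[\sqrt n\{T_n-R_{f_\sigma}(u)\}\le-A/2\big]\ge1-16C_0/A^2 .$$

On the other hand, $d_n(f_\sigma)\le1/4$ bounds each of these probabilities by

$$1/4+P\{N(0,\varrho_{f_\sigma}^2(u))\le1-A/2\}.$$

Since $A\to\infty$ as $\lambda\downarrow0$, the two bounds are incompatible for small $\lambda$. □

## References

- Arriaza A, Di Crescenzo A, Sordo MA, Suárez-Llorens A (2019) Shape measures based on the convex transform order. Metrika 82:99–124
- Baryshnikov Yu, Penrose MD, Yukich JE (2009) Gaussian limits for generalized spacings. Ann Appl Probab 19:158–185
- Berrett TB, Samworth RJ (2023) Efficient functional estimation and the super-oracle phenomenon. Ann Stat 51:668–690
- Biau G, Devroye L (2015) Lectures on the nearest neighbor method. Springer, Cham
- Bickel PJ, Ritov Y (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser A 50:381–393
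- Birgé L, Massart P (1995) Estimation of integral functionals of a density. Ann Stat 23:11–29
- Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford
- Ghosh JK (1971) A new proof of the Bahadur representation of quantiles and an application. Ann Math Stat 42:1957–1961
- Giné E, Nickl R (2008) A simple adaptive estimator of the integrated square of a density. Bernoulli 14:47–61
- Grenander U (1965) Some direct estimates of the mode. Ann Math Stat 36:131–138
- Hall P (1982) Limit theorems for estimators based on inverses of spacings of order statistics. Ann Probab 10:992–1003
- Jiao J, Gao W, Han Y (2018) The nearest neighbor information estimator is adaptively near minimax rate-optimal. Adv Neural Inf Process Syst 31
- Jiménez-Gamero MD, Pardo-Fernández JC (2023) Nonparametric estimation of the shape functions and related asymptotic results. Stat Pap
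- Laurent B (1996) Efficient estimation of integral functionals of a density. Ann Stat 24:659–681
- Mukherjee R, Sen B (2019) On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. arXiv:1808.07915
- Shorack GR, Wellner JA (1986) Empirical processes with applications to statistics. Wiley, New York
- van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge
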